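\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{conj}{Conjecture}
\newtheorem*{mainthm}{Theorem \ref{thm:main}}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1.}}

\begin{document}
\title{Connectivity of large fiber graphs\\ of Gr\"obner and Markov bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Engstr\"om conjectured that the connectivity of a large fiber graph of a reduced Gr\"obner basis equals its minimum degree $\delta$. We settle this question when large means having many vertices. For every Markov basis of every lattice with finite fibers, all sufficiently large fiber graphs have edge-connectivity $\delta$ and vertex-connectivity at least $(\delta+1)/2$. Their vertex-connectivity is $\delta$ for quadratic Markov bases of toric ideals and for all reduced Gr\"obner bases of unimodular matrices. In general the bound $(\delta+1)/2$ is sharp: it is attained by arbitrarily large fiber graphs of a reduced Gr\"obner basis of degree three.
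\end{abstract}

\section{Introduction}

Let $\LL\subset\Z^n$ be a nonzero lattice with $\LL\cap\N^n=\{0\}$. The non-negative vectors in a coset of $\LL$ form a finite set, called a \emph{fiber}. A finite set $\BB\subset\LL$ of moves turns each fiber into a \emph{fiber graph}, in which two vectors are adjacent if they differ by a move. When all of these graphs are connected, $\BB$ is a \emph{Markov basis}. Exact tests for contingency tables are carried out by random walks on fiber graphs \cite{ds}, and a small cut is the most basic kind of bottleneck for such a walk.

Write $\kappa(G)$, $\lambda(G)$ and $\delta(G)$ for the vertex-connectivity, the edge-connectivity and the minimum degree of a graph $G$. One always has $\kappa\le\lambda\le\delta$. The following conjecture says that large fiber graphs are as well connected as their degrees allow.

\begin{conj}[Engstr\"om, see \cite{potka}]
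Fix a reduced Gr\"obner basis of a lattice ideal. Then $\kappa(G)=\delta(G)$ for each of its large fiber graphs $G$.
\end{conj}

Potka \cite{potka} proved this for square tables whose row and column sums all equal $r>2$, with the usual $2\times2$ moves. Small fibers have to be excluded, as Hemmecke found a fiber graph made of two cubes and one edge between them. In \cite{potka} a fiber counts as large if its right-hand side is large. Hemmecke and Windisch \cite{hw} refuted that version by extending the matrix so that the same small graph reappears for arbitrarily large right-hand sides. They conjectured instead that $\lambda=\delta$ for all fiber graphs of Graver bases, and proved this for Hemmecke's matrices. Their construction leaves open what happens when the graph itself is large.

We answer this for all lattices and all Markov bases. Call a symmetric set of moves $\BB$ \emph{acute} if there is an inner product on $\R^n$ such that $\langle g,h\rangle<0$ whenever $g$, $h$ and $g+h$ all belong to $\BB$. In other words, every triangle whose sides are moves has three acute angles.

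\begin{mainthm}
For every Markov basis $\BB$ of $\LL$ there is a number $N$ such that every fiber graph $G$ with more than $N$ vertices satisfies
\begin{enumerate}[{\normalfont(a)}]
\item $\lambda(G)=\delta(G)$,
\item $\kappa(G)\ge(\delta(G)+1)/2$,
\item $\kappa(G)=\delta(G)$ if $\BB$ is acute.
\end{enumerate}
\end{mainthm}

The number $N$ is explicit. By part (a), the edge version of Engstr\"om's conjecture holds for every Markov basis, apart from finitely many graphs up to isomorphism. In particular, the conjecture of Hemmecke and Windisch holds for all sufficiently large fibers of every matrix. We do not decide it for the remaining small fibers.

Part (c) gives Engstr\"om's conjecture itself for all reduced Gr\"obner bases of unimodular matrices, and for all reduced Gr\"obner bases of toric ideals that are quadratic or consist of squarefree binomials. For an arbitrary Markov basis, we prove $\kappa=\delta$ on all large dilates of a fiber whose polytope is integral (Theorem \ref{thm:dilates}). Either statement contains Potka's theorem for large $r$, though not his threshold $r>2$.

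Without such hypotheses, part (b) cannot be improved. Proposition \ref{prop:sharp} attains it for every odd value of $\delta$. A smaller example is the rational quartic curve, with matrix
\[
\begin{pmatrix}4&3&1&0\\0&1&3&4\end{pmatrix}.
\]
It has a reduced Gr\"obner basis of one quadric and three cubics, and the fiber graph over $(6k,6k)$ has $\delta=3$ and $\kappa\le2$ for every odd $k\ge3$. This is verified in the appendix, where we also return to largeness measured by the right-hand side.

The proof of the main theorem slides a minimum cut along a move until one of its sides is about to vanish. Comparing a minimum cut with its translates is a classical idea for vertex-transitive graphs, due to Mader \cite{mader} and Watkins \cite{watkins} and developed for Cayley graphs by Hamidoune \cite{hamidoune}. Translates of paths by a move are the main tool in \cite{potka}. No translation maps a fiber into itself, so we translate only a part of the fiber, and choose that part so that its border stays away from the cut.

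\subsection{Background from algebraic statistics}

General references are \cite{ds} and \cite{gbcp}. The fiber of $u\in\N^n$ is $\FF(u)=(u+\LL)\cap\N^n$. Throughout, $\BB$ is a Markov basis of $\LL$ with $\BB=-\BB$ and $0\notin\BB$, and its elements are the \emph{moves}. Each $z\in\Z^n$ is uniquely a difference $z^+-z^-$ of non-negative vectors with disjoint supports. A move $g$ is \emph{valid} at $v\in\N^n$ if $v+g\ge0$, that is, if $g^-\le v$. The degree of a vertex in its fiber graph is the number of moves valid at it, so it is at most $|\BB|$.

The \emph{lattice ideal} $I_\LL\subset\R[p_1,\dots,p_n]$ is generated by the binomials $p^{z^+}-p^{z^-}$ with $z\in\LL$. A finite subset of $\LL$ is a Markov basis exactly when its binomials generate $I_\LL$ \cite{ds}. Thus a reduced Gr\"obner basis, taken with both signs, is a Markov basis. If $\LL=\ker_\Z(A)$ for an integer matrix $A$, then $I_\LL$ is the \emph{toric ideal} of $A$, and the fibers are the sets $\{v\in\N^n:Av=b\}$.

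Write $h\sqsubseteq z$ if $h^+\le z^+$ and $h^-\le z^-$. The minimal nonzero elements of $\LL$ in this order are called \emph{primitive}. There are finitely many of them, and they form the \emph{Graver basis}. By induction on $\|z\|_1$, every $z\in\LL$ is a sum of primitive vectors $h_j\sqsubseteq z$, and then $z^-=\sum_jh_j^-$. We put
\[
M=\max\{\|g\|_\infty:g\in\BB\},\qquad \Gamma=\max\{\|h\|_\infty:h\text{ primitive}\}.
\]

A matrix of full row rank is \emph{unimodular} if its nonzero maximal minors have the same absolute value. We use three standard facts about $\LL=\ker_\Z(A)$, from Chapters 4, 8 and 7 of \cite{gbcp}, respectively. They are needed only for applications and examples.
\begin{enumerate}[(F1)]
\item The moves of a reduced Gr\"obner basis are primitive.
\item If $A$ is unimodular, all primitive vectors have entries in $\{0,\pm1\}$.
\item For the \emph{Lawrence lifting} $\{(z,-z):z\in\ker_\Z(A)\}$ of any integer kernel, every reduced Gr\"obner basis coincides with the Graver basis.
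\end{enumerate}

\subsection{Notation from graph theory}

Let $G$ be a connected graph with at least two vertices, and let $d(v)$ denote the degree of a vertex $v$. An \emph{edge cut} is a partition $(X,Y)$ of $V(G)$ into two nonempty sets. Its \emph{size} is the number of edges between $X$ and $Y$, and its \emph{support} is the set of endpoints of these edges. A \emph{vertex cut} is a partition $(X,S,Y)$ of $V(G)$ in which $X$ and $Y$ are nonempty and no edge joins them. Its size is $|S|$ and its support is $S$. In both cases $X$ and $Y$ are the \emph{sides} of the cut. Every walk from one side to the other meets the support, which is therefore nonempty.

The least size of an edge cut is $\lambda(G)$. If $G$ is not complete, the least size of a vertex cut is $\kappa(G)$. A cut of least size among the cuts of its kind is a \emph{minimum} cut. For complete graphs, including a single vertex, $\kappa(G)=\delta(G)=|V(G)|-1$. See \cite{diestel} for these notions and for the inequalities $\kappa\le\lambda\le\delta$.

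\section{Large fiber graphs}

We begin by turning the size of a fiber into a condition at each vertex. Since $\LL\cap\N^n=\{0\}$, every move $g$ has a negative entry. Define the \emph{slack} of $g$ at $v$ by
\[
s_g(v)=\min\{v_i:g_i<0\}.
\]
A fiber graph $G$ with at least two vertices is \emph{roomy} if at every vertex some move has slack at least $4M\delta(G)$. The move may depend on the vertex.

\begin{lem}\label{lem:slack}
Let $g$ be a move and let $v,w$ be vertices of a fiber graph.
\begin{enumerate}[{\normalfont(a)}]
\item If $s_g(v)\ge M$, then $g$ is valid at $v$.
\item If $v$ and $w$ are adjacent, then $|s_g(v)-s_g(w)|\le M$.
\item If $w=v+g$, then $s_g(w)<s_g(v)$.
\end{enumerate}
\end{lem}

\begin{proof}
Parts (a) and (b) hold because a move changes each entry by at most $M$. Part (c) holds because adding $g$ lowers every entry over which the minimum is taken.
\end{proof}

\begin{lem}\label{lem:first}
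For every nonzero $z\in\LL$ there is a move $g$ with $g^-\le z^-$.
\end{lem}

\begin{proof}
The vectors $z^-$ and $z^+$ are distinct vertices of the same fiber graph. This graph is connected, so some move is valid at $z^-$.
\end{proof}

The \emph{width} of a fiber graph is the maximum of $\|v-w\|_\infty$ over its vertices $v$ and $w$.

\begin{prop}\label{prop:width}
A fiber graph $G$ with at least two vertices is roomy if its width is at least $8nM\Gamma\delta(G)$. In particular, every fiber graph with more than $(8nM\Gamma|\BB|)^n$ vertices is roomy.
\end{prop}

\begin{proof}
Put $K=4M\delta(G)$, and suppose that all moves have slack less than $K$ at a vertex $u$. Let $I=\{i:u_i<K\}$. Every move has a negative entry in $I$. By Lemma \ref{lem:first}, so does every nonzero vector of $\LL$.

Let $v$ be any vertex, and write $v-u=h_1+\dots+h_r$ with primitive vectors $h_j\sqsubseteq v-u$. Then $\sum_jh_j^-=(v-u)^-\le u$. Summing over the coordinates in $I$ gives
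\[
r\le\sum_{i\in I}u_i<nK.
\]
Hence $\|v-u\|_\infty<nK\Gamma$ for all $v$, and the width is less than $2nK\Gamma$. This proves the first statement.

For the second, put $W=8nM\Gamma|\BB|$. If there are more than $W^n$ vertices, some coordinate takes more than $W$ values. The width is then at least $W$, and $\delta(G)\le|\BB|$.
\end{proof}

Next we show that the most common kinds of bases are acute.

\begin{prop}\label{prop:acute}
The Markov basis $\BB$ is acute, for the standard inner product, in each of the following cases.
\begin{enumerate}[{\normalfont(a)}]
\item All moves are primitive and have entries in $\{0,\pm1\}$.
\item $\LL=\ker_\Z(A)$ and $\BB$ is quadratic, meaning that $\|g^+\|_1=\|g^-\|_1=2$ for every move $g$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $g$, $h$ and $g+h$ be moves.

\emph{Part (a).} No entry of $g+h$ is $\pm2$, so $g_ih_i\le0$ for all $i$. If all these products were zero, we would have $g\sqsubseteq g+h$, and $g+h$ would not be primitive. Therefore $\langle g,h\rangle<0$.

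\emph{Part (b).} The squared length of a move is $4$, $6$ or $8$, and it is $8$ only for a move $2e_i-2e_j$. In that case $e_i-e_j\in\ker_\Z(A)$, and Lemma \ref{lem:first} gives a move whose negative part is at most $e_j$. This is impossible, so all squared lengths are $4$ or $6$. Now
\[
2\langle g,h\rangle=\|g+h\|_2^2-\|g\|_2^2-\|h\|_2^2\le6-4-4<0.\qedhere
\]
\end{proof}

The following lemma is the heart of the paper. It produces a minimum cut with a side that a single move empties completely.

\begin{lem}[Sliding lemma]\label{lem:slide}
Let $G$ be a roomy fiber graph.
\begin{enumerate}[{\normalfont(a)}]
\item There are a minimum edge cut $(X,Y)$ and a move $g$ with $X+g\subseteq Y$.
\item If $G$ is not complete, there are a minimum vertex cut $(X,S,Y)$ and a move $g$ with $X+g\subseteq S$.
\end{enumerate}
\end{lem}

\begin{proof}
We prove both parts together. A cut means an edge cut for (a) and a vertex cut for (b). Write $\delta=\delta(G)$.

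\step{A band that avoids the cut}
Take a minimum cut. Its size is at most $\delta$, so its support has at most $2\delta$ vertices. Choose a vertex $x_0$ of the support and a move $g$ with $s_g(x_0)\ge4M\delta$. The move $g$ stays fixed, and we write $s=s_g$.

The $2\delta$ intervals $[2(j-1)M,2jM)$, for $1\le j\le2\delta$, are disjoint and lie below $s(x_0)$. The support has at most $2\delta-1$ vertices besides $x_0$. So one of the intervals contains no value that $s$ takes on the support. Write this interval as $[\theta-M,\theta+M)$, where $\theta\ge M$, and put
\[
Z=\{v\in V(G):\theta-M\le s(v)<\theta+M\}.
\]
Call a vertex $v$ \emph{high} if $s(v)\ge\theta+M$ and \emph{low} if $s(v)<\theta-M$.

Say that a minimum cut is \emph{admissible} if its support is disjoint from $Z$ and contains a high vertex. The cut we started from is admissible. Among all admissible cuts, choose one for which the maximum of $s$ on the support is as large as possible. Denote its sides by $X$ and $Y$, and its support by $T$.

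\step{A partial translation}
Define
\[
\tau(v)=\begin{cases}v+g&\text{if }s(v)\ge\theta,\\ v&\text{if }s(v)<\theta.\end{cases}
\]
By Lemma \ref{lem:slack}(a), this is a map from $V(G)$ to itself. It has two properties.
\begin{enumerate}[(i)]
\item If $\tau(v)=x$ and $x$ is high, then $v=x-g$. If $\tau(v)=x$ and $x$ is low, then $v=x$.
\item If $vw$ is an edge, then $\tau(v)\tau(w)$ is an edge, or $\tau(v)$ and $\tau(w)$ are joined by a walk inside $Z$.
\end{enumerate}
For (i), note that a vertex fixed by $\tau$ is not high. A vertex $v$ moved by $\tau$ has $s(\tau(v))\ge s(v)-M\ge\theta-M$, so its image is not low.

For (ii), the first alternative holds if $\tau$ moves both of $v,w$ or neither. Otherwise we may assume $s(v)\ge\theta>s(w)$. Parts (b) and (c) of Lemma \ref{lem:slack} give
\[
\theta-M\le s(w)<s(v)<\theta+M\quad\text{and}\quad\theta-M\le s(v+g)<s(v).
\]
So $v+g,\,v,\,w$ is a walk inside $Z$ from $\tau(v)$ to $\tau(w)$.

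\step{Pulling the cut back}
Put $X'=\tau^{-1}(X)$ and $Y'=\tau^{-1}(Y)$. Since $Z$ is disjoint from $T$, no walk inside $Z$ joins $X$ to $Y$. By (ii), $\tau$ therefore maps every edge between $X'$ and $Y'$ to an edge between $X$ and $Y$. By (i), each vertex of $T$ has at most one preimage under $\tau$.

Suppose that $X'$ and $Y'$ are both nonempty.
\begin{itemize}
\item In case (a), $(X',Y')$ is an edge cut, and $\tau$ maps the edges across it injectively to the edges across $(X,Y)$. The latter cut is minimum, so this map of edges is a bijection.
\item In case (b), no edge joins $X'$ and $Y'$. Hence $(X',\tau^{-1}(T),Y')$ is a vertex cut, and $\tau$ maps $\tau^{-1}(T)$ injectively to $T$. Again this map is a bijection by minimality.
\end{itemize}
In both cases we have a new minimum cut whose support $T'$ is mapped onto $T$. By (i),
\[
T'=\{x-g:x\in T\text{ high}\}\cup\{x:x\in T\text{ low}\}.
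\]
For a high vertex $x\in T$ we have $s(x-g)>s(x)$ by Lemma \ref{lem:slack}(c). So the new cut is admissible, and the maximum of $s$ on $T'$ exceeds its maximum on $T$. This contradicts our choice.

Thus one of $X'$ and $Y'$ is empty, and after renaming the sides it is $X'$. For every $v\in X$ we then have $\tau(v)\notin X$, which forces $\tau(v)=v+g$. In case (a) this vertex lies in $Y$. In case (b) it is adjacent to $v\in X$, so it lies in $S=T$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
For every Markov basis $\BB$ of $\LL$ there is a number $N$ such that every fiber graph $G$ with more than $N$ vertices satisfies
\begin{enumerate}[{\normalfont(a)}]
\item $\lambda(G)=\delta(G)$,
\item $\kappa(G)\ge(\delta(G)+1)/2$,
\item $\kappa(G)=\delta(G)$ if $\BB$ is acute.
\end{enumerate}
More precisely, {\normalfont(a)--(c)} hold for every roomy fiber graph, and one can take $N=(8nM\Gamma|\BB|)^n$.
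\end{thm}

\begin{proof}
By Proposition \ref{prop:width}, it suffices to consider a roomy graph $G$.

\step{Edge-connectivity}
Take $(X,Y)$ and $g$ from Lemma \ref{lem:slide}(a), and fix $v\in X$. To a neighbor $w$ of $v$ assign the edge $vw$ if $w\in Y$, and the edge from $w$ to $w+g$ if $w\in X$. These are distinct edges between $X$ and $Y$. Hence $\lambda(G)\ge d(v)\ge\delta(G)$, which proves (a).

\step{Vertex-connectivity}
If $G$ is complete, then $\kappa(G)=\delta(G)\ge1$, and both (b) and (c) hold. Otherwise take $(X,S,Y)$ and $g$ from Lemma \ref{lem:slide}(b). As $X+g\subseteq S$, we have $|X|\le|S|=\kappa(G)$. All neighbors of a vertex $v\in X$ lie in $X\cup S$, so
\[
\delta(G)\le d(v)\le|X|-1+|S|\le2\kappa(G)-1.
\]
This proves (b).

\step{The acute case}
Keep the same cut, and choose $v\in X$ with $\langle v,g\rangle$ minimal. Map the neighbors of $v$ into $S$ by sending $w\in S$ to itself and $w\in X$ to $w+g$. Suppose that this map is not injective. Then $v$ has a neighbor $w\in X$ such that $w+g$ is also a neighbor of $v$. With $h=w-v$, the vectors $g$, $h$ and $g+h$ are all moves. So $\langle w,g\rangle-\langle v,g\rangle=\langle h,g\rangle<0$, contrary to the choice of $v$. Hence the map is injective, and $\kappa(G)=|S|\ge d(v)\ge\delta(G)$.
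\end{proof}

\begin{cor}\label{cor:classes}
Let $\LL=\ker_\Z(A)$. In each of the following cases, $\kappa(G)=\delta(G)$ for all roomy fiber graphs, and so for all fiber graphs with sufficiently many vertices.
\begin{enumerate}[{\normalfont(a)}]
\item $\BB$ is a reduced Gr\"obner basis in which both terms of every binomial are squarefree.
\item $A$ is unimodular, and $\BB$ is any reduced Gr\"obner basis or the Graver basis.
\item $\BB$ is a quadratic Markov basis.
\end{enumerate}
\end{cor}

\begin{proof}
By (F1), (F2) and Proposition \ref{prop:acute}, the basis is acute in each case.
\end{proof}

In case (b) we have $M=\Gamma=1$, so width at least $8n\delta(G)$ is enough.

The condition on the moves can be traded for a condition on the fiber. For $u\in\N^n$, let $P(u)$ be the set of non-negative real vectors $x$ such that $x-u$ lies in the real span of $\LL$. Since $\LL\cap\N^n=\{0\}$, this is a rational polytope of dimension less than $n$. Call it \emph{integral} if its vertices belong to $\FF(u)$. For every $u$ there is a positive integer $q$ such that $P(qu)=qP(u)$ is integral.

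\begin{thm}\label{thm:dilates}
Let $\BB$ be any Markov basis, and suppose that $P(u)$ is integral. For every integer $t\ge4nM|\BB|$, the fiber graph $G$ on $\FF(tu)$ satisfies $\kappa(G)=\delta(G)$.
\end{thm}

\begin{proof}
We may assume that $G$ is not complete. Write $\delta=\delta(G)\ge1$, and let $v$ be a vertex of $G$. By Carath\'eodory's theorem, $v/t$ is a convex combination of at most $n$ vertices of $P(u)$. One of them, say $o$, has coefficient at least $1/n$. Since $o$ is an integer vector, $v_i\ge t/n\ge4M\delta$ whenever $o_i>0$.

Let $D_v$ be the set of moves valid at $to$. As $to$ is a vertex of $G$, we have $|D_v|\ge\delta$. A move in $D_v$ is negative only where $o$ is positive, so its slack at $v$ is at least $4M\delta$. In particular, $G$ is roomy.

Lemma \ref{lem:slide}(b) now gives a minimum vertex cut $(X,S,Y)$ with $|X|\le|S|\le\delta$. Let $C$ be a component of the graph induced on $X$, and fix $v\in C$. Every vertex of $C$ is at distance less than $\delta$ from $v$. By Lemma \ref{lem:slack}, all moves of $D_v$ are valid at all vertices of $C$. Therefore
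\[
C+(D_v\cup\{0\})\subseteq C\cup S.
\]
Finite nonempty sets $C,E\subset\Z^n$ satisfy $|C+E|\ge|C|+|E|-1$, because in the lexicographic order $C+\min E$ and $\max C+E$ have only one common element. It follows that $|C|+|D_v|\le|C|+|S|$, and so $\kappa(G)=|S|\ge\delta$.
\end{proof}

The graphs of \cite{potka} arise when $u$ is an identity matrix and $P(u)$ is the Birkhoff polytope. We close the section by showing that Theorem \ref{thm:main}(b) is best possible.

\begin{prop}\label{prop:sharp}
For every $m\ge1$ there is a toric ideal whose Graver basis is a reduced Gr\"obner basis and has arbitrarily large fiber graphs with $\delta=2m-1$ and $\kappa=m$.
\end{prop}

\begin{proof}
For $y\in\Z^m$ and $t\in\Z$ put
\[
z(y,t)=(y_1,\dots,y_m,\;t,\;y_1+t,\dots,y_m+t)\in\Z^{2m+1}.
\]
The vectors $z(y,t)$ with $\sum_iy_i=0$ form the integer kernel of a matrix. Let $\LL$ be its Lawrence lifting and $\BB$ the Graver basis of $\LL$. By (F3), $\BB$ is a reduced Gr\"obner basis.

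Fix $k\ge2$ and let $c=z((1,\dots,1),k)$. The vectors
\[
[i,t]=\bigl(z(e_i,t),\;c-z(e_i,t)\bigr),\qquad1\le i\le m,\quad0\le t\le k,
\]
form a fiber. Two of them differ by a primitive vector exactly when no third one lies between them in every coordinate. Consider distinct vertices $[i,t]$ and $[j,t']$ with $t\le t'$. A vertex between them has the form $[i,r]$ or $[j,r]$ with $t\le r\le t'$.
\begin{itemize}
\item If $t'=t$, or if $t'=t+1$ and $i=j$, there is no third vertex of this form.
\item If $t'=t+1$ and $i\ne j$, the candidates are $[i,t+1]$ and $[j,t]$. Coordinate number $m+1+i$ equals $t+1$ at both given vertices, but it equals $t+2$ and $t$ at the candidates. So neither lies between them.
\item If $t'\ge t+2$, then $[i,t+1]$ lies between them.
\end{itemize}
Thus distinct vertices $[i,t]$ and $[j,t']$ are adjacent exactly when $|t-t'|\le1$. The minimum degree is $2m-1$, attained at $t=0$. Deleting the $m$ vertices with $t=1$ disconnects the graph. Deleting fewer than $m$ vertices leaves a vertex for each value of $t$, and the graph stays connected. Hence $\kappa=m$.
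\end{proof}

\section*{Appendix}
\setcounter{thm}{0}
\renewcommand{\thethm}{A.\arabic{thm}}

Here we compare our results with the technical form of the conjecture given in \cite{potka}. A fiber $\{v\in\N^n:Av=b\}$ is called \emph{$N$-large} there if every entry of $b$ is at least $N$.

\begin{conj}[Engstr\"om, technical form \cite{potka}]
Given a matrix and a reduced Gr\"obner basis of its toric ideal, some $N$ has the property that $\kappa=\delta$ for all $N$-large fiber graphs.
\end{conj}

As \cite{hw} shows, an $N$-large fiber of a general matrix can have few vertices. This does not happen for decomposable models of contingency tables. Consider tables with $n$ cells, in which each variable has at least two levels. Fix the marginal tables of sets of variables $C_1,\dots,C_q$, with $q\ge2$ and none contained in another. The model is \emph{decomposable} if the sets can be ordered so that, for each $l\ge2$, the intersection of $C_l$ with $C_1\cup\dots\cup C_{l-1}$ lies in a single earlier set. Two-way tables with fixed row and column sums are the simplest case. Decomposable models have quadratic Gr\"obner bases \cite{gms}.

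\begin{prop}\label{prop:decomposable}
For a decomposable model and any Markov basis $\BB$, every nonempty $N$-large fiber graph with $N=4nM|\BB|$ is roomy. Hence the technical form of the conjecture holds for all quadratic reduced Gr\"obner bases of decomposable models, and for all reduced Gr\"obner bases of two-way tables.
\end{prop}

\begin{proof}
Let $v$ be a table in the fiber. Call an entry \emph{big} if it is at least $4M|\BB|$. Each marginal count is a sum of at most $n$ entries, so one of its summands is big.

Let $R=C_q\cap(C_1\cup\dots\cup C_{q-1})$, and take $j<q$ with $R\subseteq C_j$. Fix the levels of the variables in $R$. The corresponding slice of $v$ is a two-way table, with rows indexed by the levels of $C_q\setminus R$ and columns by the levels of the variables outside $C_q$. It has at least two rows. Each row sum is a marginal count of $C_q$, so each row has a big entry. Two different levels of $C_j\setminus R$ give marginal counts of $C_j$ that are sums over disjoint sets of columns. So at least two columns have a big entry.

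It follows that two big entries lie in different rows and different columns. Subtract one from both, and add one at the other two corners of their rectangle. This preserves the row and column sums of the slice, and hence all the fixed marginals. It is therefore given by a nonzero $z\in\LL$ that is negative only at big entries. By Lemma \ref{lem:first}, some move has slack at least $4M|\BB|$ at $v$. So the graph is roomy.

The last statement follows from Corollary \ref{cor:classes}, since the matrix of row and column sums is unimodular once a redundant row is deleted.
\end{proof}

The next example shows that the technical form also fails for fibers that do grow, with right-hand sides on a ray through the interior of the cone of $A$. It also shows that Corollary \ref{cor:classes}(c) does not extend to degree three, and that Theorem \ref{thm:dilates} needs integrality.

\begin{prop}\label{prop:quartic}
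The toric ideal of $A=\left(\begin{smallmatrix}4&3&1&0\\0&1&3&4\end{smallmatrix}\right)$ has the reduced Gr\"obner basis
\[
p_2p_3-p_1p_4,\qquad p_2^3-p_1^2p_3,\qquad p_3^3-p_2p_4^2,\qquad p_1p_3^2-p_2^2p_4.
\]
For every odd $k\ge3$, its fiber graph over $b=(6k,6k)$ has $\delta=3$ and $\kappa\le2$. The number of vertices tends to infinity with $k$.
\end{prop}

\begin{proof}
The four binomials lie in the ideal. In the graded reverse lexicographic order with $p_1>p_2>p_3>p_4$, their leading terms are the ones written first. The monomials divisible by no leading term are $p_1^ip_4^j$ times one of $1,p_2,p_2^2,p_3$, together with the monomials $p_3^2p_4^j$. Their exponent vectors have distinct images under $A$. Indeed, the second coordinate modulo $4$ distinguishes the first four families. The fifth family shares its residue only with the third, and its first coordinate is $2$ rather than at least $6$. Within a family the image determines the exponents. So the binomials form a Gr\"obner basis, and by inspection it is reduced.

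The degree of a vertex $v$ is the number of the eight displayed monomials that divide $p^v$. The equations $Av=b$ imply
\[
v_2-v_3=2(v_4-v_1),\qquad v_2-v_3\equiv2\pmod4.
\]
Reversing the order of the coordinates is an automorphism of the graph. To bound the degree we may therefore assume $v_2\ge v_3+2$. Then $v_4\ge1$, and $p_2^2p_4$ divides $p^v$.
\begin{itemize}
\item If $v_3\ge1$, then $p_2p_3$ and $p_2^3$ also divide $p^v$.
\item If $v_3=0$ and $v_2\ge6$, then $p_2^3$ and $p_2p_4^2$ also divide $p^v$.
\item Otherwise $v$ is the vertex $x=(j,2,0,j+1)$, where $j=3(k-1)/2\ge3$. The other monomials dividing $p^x$ are exactly $p_1p_4$ and $p_2p_4^2$.
\end{itemize}
Hence $\delta=3$. The neighbors of $x$ are
\[
x'=(j+1,0,2,j),\qquad y=(j-1,3,1,j),\qquad y'=(j,1,3,j-1).
\]
Reversal exchanges $x$ with $x'$ and $y$ with $y'$, so the neighbors of $x'$ are $x$, $y$ and $y'$. Deleting $y$ and $y'$ separates $\{x,x'\}$ from the vertex $(0,2k,0,k)$. Thus $\kappa\le2$. Finally, a path from $x$ to $(0,2k,0,k)$ has at least $(2k-2)/3$ edges, so the number of vertices tends to infinity.
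\end{proof}

By Theorem \ref{thm:main}, these graphs have $\lambda=3$ and $\kappa=2$ for all large odd $k$.

Lastly, the slack required of a roomy graph has to grow linearly with $\delta$. For $k\ge2$, Hemmecke's fiber graph consists of two $k$-cubes joined by one edge. It comes from a reduced Gr\"obner basis with entries in $\{0,\pm1\}$ \cite{potka,hw}. Add two new coordinates with sum $k-1$, and the moves $\pm(1,-1)$ on them. The basis is acute and has $M=1$. The new fiber graph is the Cartesian product of the old one with a path on $k$ vertices, so $\delta=k+1$ and $\lambda\le k$. Yet at every vertex one of the two new moves has slack at least $(k-1)/2=(\delta-2)/2$.

\end{document}
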